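\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf{1}}
\def\by{\mathbf{y}}
\def\bP{\mathbf{P}}

\title{Optimal complexity of strongly monotone variational inequalities\\ and strongly convex minimization in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of variational inequalities (VIs) whose operator is $L$-Lipschitz and $\mu$-strongly monotone in a known but arbitrary norm, up to logarithmic factors in $\kappa=L/\mu$. With noise variance $\sigma^2$, the worst-case complexity is $\kappa^2\log(1/\epsilon)+\kappa\sigma^2/(\mu^2\epsilon)$. Both terms are $\kappa$ times their Euclidean values, and restarted operator extrapolation attains them. For smooth and strongly convex minimization the complexity is $\kappa\log(1/\epsilon)+\kappa\sigma^2/(\mu^2\epsilon)$. Thus Nesterov's acceleration does not extend to general norms even under strong convexity, and steepest descent is nearly optimal. The lower bounds hold for all randomized methods, already in the spectral norm. In the Schatten $p$-norms, $p\ge2$, the optimal exponents of $\kappa$ are $\min\{p/2,2\}$ for VIs and $p/(p+2)$ for minimization. Finally, if strong monotonicity is required only with respect to the solution, the complexity becomes exponential in $\kappa$, although this relaxation costs nothing in the Euclidean norm.
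\end{abstract}

\section{Introduction}
Many problems in optimization, games and statistical estimation take the form of a variational inequality (VI):
\begin{equation}\label{VI}
\text{find } x^*\in X \text{ such that } \la F(x^*),x-x^*\ra\ge0\quad\forall x\in X .
\end{equation}
Here $X$ is a closed convex set in a finite-dimensional space with an arbitrary norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We assume that
\begin{equation}\label{Lip}
\|F(x)-F(x')\|_*\le L\|x-x'\|\quad\forall x,x'\in X .
\end{equation}
We call \eqref{VI} a strongly monotone VI (SMVI) if, for some $\mu>0$,
\begin{equation}\label{SM}
\la F(x)-F(x'),x-x'\ra\ge\mu\|x-x'\|^2\quad\forall x,x'\in X .
\end{equation}
The special case $F=\nabla f$ is smooth and strongly convex minimization (SCM). Following Kotsalis, Lan and Li \cite{KLL}, we speak of a generalized strongly monotone VI (GSMVI) if \eqref{SM} is weakened to
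\begin{equation}\label{GSM}
\la F(x),x-x^*\ra\ge\mu\|x-x^*\|^2\quad\forall x\in X .
\end{equation}
Our question is how many evaluations of $F$ these problems require, in terms of the condition number $\kappa=L/\mu$ and independently of the dimension.

The freedom to choose the norm is a basic tool in first-order optimization. For example, steepest descent in the $\ell_\infty$ norm underlies fast maximum flow algorithms \cite{KLOS}, and steepest descent in the spectral norm is used to train models with matrix parameters \cite{CCC,BN}. For unconstrained SCM, steepest descent reduces the optimality gap by the factor $1-1/\kappa$ per step in every norm.

In the Euclidean norm the answer is known. The complexity is of order $\sqrt\kappa\log(1/\epsilon)$ for SCM \cite{NY} and $\kappa\log(1/\epsilon)$ for SMVI \cite{NS,ZHZ}. Kotsalis, Lan and Li \cite{KLL} pose \eqref{VI}--\eqref{GSM} in a general norm and introduce the stochastic operator extrapolation (SOE) method. Given unbiased estimates of $F$ with variance $\sigma^2$, it has complexity
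\begin{equation}\label{KLLbound}
\mathcal O\{\kappa\log(1/\epsilon)+\sigma^2/(\mu^2\epsilon)\}.
\end{equation}
Their analysis replaces the right-hand side of \eqref{GSM} by $2\mu V(x,x^*)$, where $V$ is a Bregman distance. This is the same assumption in the Euclidean setting and a stronger one otherwise. Non-Euclidean methods for strongly convex minimization similarly assume, or pay for, a quadratic upper bound on $V$ \cite{GL,JN}.

Two issues remain. Firstly, it has not been known whether these additional assumptions are needed. Guzm\'an and Nemirovski \cite{GN} proved nearly tight lower bounds for smooth convex minimization over $\ell_p$ and Schatten balls. Diakonikolas and Guzm\'an extended such bounds to randomized methods and to composite problems with a uniformly convex term \cite{DG1,DG2}. These constructions do not settle SCM. In the spectral norm, the function of \cite{GN} resists $m$ queries with an optimality gap of order $L/m$. The Euclidean regularizer that makes it $\mu$-strongly convex has size $\mu m$ at its minimizer. The gap survives only if $m\lesssim\sqrt\kappa$, which is the Euclidean bound again. To our knowledge, no larger power of $\kappa$ than the Euclidean one was known to be necessary for SCM or SMVI in any norm. (For function-value oracles, the dependence on $p$ in the strongly convex case is listed as open in \cite{Dorn}.) Secondly, it has not been known whether \eqref{GSM} remains as good as \eqref{SM} outside the Euclidean setting.

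This paper resolves both issues. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Euclidean (known) & Schatten $p\ge2$, $\sigma=0$ & worst norm\\ \hline
SCM & $\sqrt\kappa\log\frac1\epsilon+\frac{\sigma^2}{\mu^2\epsilon}$ & $\kappa^{p/(p+2)}\log\frac1\epsilon$ & $\kappa\log\frac1\epsilon+\frac{\kappa\sigma^2}{\mu^2\epsilon}$\\ \hline
SMVI & $\kappa\log\frac1\epsilon+\frac{\sigma^2}{\mu^2\epsilon}$ & $\kappa^{\min\{p/2,2\}}\log\frac1\epsilon$ & $\kappa^2\log\frac1\epsilon+\frac{\kappa\sigma^2}{\mu^2\epsilon}$\\ \hline
GSMVI & $\kappa\log\frac1\epsilon+\frac{\sigma^2}{\mu^2\epsilon}$ & -- & at least $e^{c\kappa}$\\ \hline
\end{tabular}
\caption{Dimension-free oracle complexity. The new entries for SCM and SMVI are upper and lower bounds that match up to a power of $\log\kappa$.}\label{tab}
\end{table}

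Firstly, we show that the optimal exponent of $\kappa$ for SMVI is $2$, so that \eqref{KLLbound} cannot hold under \eqref{SM} alone. In the Schatten norms the exponent grows linearly up to $p=4$ and is constant afterwards.

Secondly, we show that acceleration is impossible for SCM in the spectral norm: no randomized method improves on the rate of steepest descent by more than logarithmic factors.

Thirdly, we prove that GSMVIs in the $\ell_\infty$ norm require exponentially many queries in $\kappa$. This separates \eqref{GSM} from \eqref{SM}.

Finally, we show that the noise term must also be multiplied by $\kappa$, even for minimization.

The upper bounds are short consequences of known methods, and the lower bounds are the main contribution. They use the framework of chain functions hidden by a random rotation \cite{NY,WS,CDHS}, with the noise model of \cite{ACDFSW}. The difficulty is that strong convexity in $\ell_\infty$ calls for couplings between distant coordinates of the chain, and these would let a method jump ahead. We couple the endpoints of all dyadic intervals, as in the Rademacher--Menshov argument. For VIs the couplings can simply be made to act backwards. For minimization we construct a convex coupling that sends its forward force to the first undiscovered coordinate of the interval. Ties are broken by a locally smoothed maximum, an idea taken from \cite{GN}.

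Section~\ref{sec:up} contains the upper bounds. Sections~\ref{sec:det} and~\ref{sec:stoch} give the lower bounds for deterministic and stochastic problems, and Section~\ref{sec:end} lists what remains open.

\subsection{Notation and terminology}
A method knows the norm, the set $X$, the numbers $L,\mu,\sigma,R$, and a point $x_1\in X$ with $\|x_1-x^*\|\le R$. It makes a bounded number of queries $x\in X$, chosen adaptively and possibly at random. Each query returns a fresh estimate $\tilde F(x)$ with $\E\tilde F(x)=F(x)$ and $\E\|\tilde F(x)-F(x)\|_*^2\le\sigma^2$. The problem is deterministic if $\sigma=0$. An $\epsilon$-solution is an output $\bar x\in X$ with $\E\|\bar x-x^*\|^2\le\epsilon$.

Positive absolute constants are denoted by $c$ and $C$, and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\one$ for an array of ones, and $\Pi_t$ for the map that keeps the first $t$ entries of an array and sets the others to zero. Bounds on derivatives of Lipschitz maps are meant almost everywhere; this suffices for \eqref{Lip} and \eqref{SM}.

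Let $x$ be a matrix with $m$ rows and let $2\le p\le\infty$. We denote by $\|x\|_{S_p}$ the $\ell_p$ norm of its singular values, so that $S_\infty$ is the spectral norm. We denote by $\|x\|_{p,2}$ the $\ell_p$ norm of the Euclidean lengths of its rows. Then
\begin{equation}\label{norms}
\|x\|_{p,2}\le\|x\|_{S_p}\le|x|\le m^{1/2-1/p}\|x\|_{p,2}.
\end{equation}
The first inequality holds because the eigenvalues of $xx^\top$ majorize its diagonal. It is an equality if the rows are orthogonal. When $m$ is a power of two, we put $\mathcal D=\{1,2,4,\dots,m\}$ and $\Lambda=1+\log_2m$.

\section{Upper complexity bounds}\label{sec:up}
\subsection{The restarted SOE method}
The existence of an operator satisfying \eqref{Lip} and \eqref{SM} already restricts the norm. Arguments of the following kind are classical in Banach space theory (cf.\ \cite{FWZ}).

\begin{lemma}\label{lem:hilbert}
Suppose that some $F$ satisfies \eqref{Lip} and \eqref{SM}. Then the subspace parallel to the affine hull of $X$ has an inner product norm $\|\cdot\|_H$ with $\|e\|\le\|e\|_H\le\sqrt\kappa\,\|e\|$.
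\end{lemma}
\begin{proof}
By Rademacher's theorem, $F$ has a derivative $J$ at some point in the relative interior of $X$. It satisfies $\mu\|e\|^2\le\la Je,e\ra\le L\|e\|^2$. Take $\|e\|_H^2=\la Je,e\ra/\mu$.
\end{proof}

The conclusion does not involve $F$, so a method can fix such a norm before its first query. The prox-function $V(x,x')=\frac12\|x-x'\|_H^2$ satisfies
\begin{equation}\label{V}
\tfrac12\|x-x'\|^2\le V(x,x')\le\tfrac\kappa2\|x-x'\|^2 .
\end{equation}

\begin{algorithm}[H]
\caption{The SOE method of \cite{KLL} with restarts}\label{alg}
\begin{algorithmic}
\STATE Let $\bar x_0$ be the initial point and $R_s^2=2^{-s}R^2$.
\FOR{$s=1,\dots,\lceil\log_2(R^2/\epsilon)\rceil$}
\STATE Set $\gamma=\min\{1/(4L),\ \mu R_s^2/(20\sigma^2)\}$, $N=\lceil2\kappa/(\mu\gamma)\rceil$, $x_0=x_1=\bar x_{s-1}$ and $\tilde F(x_0)=\tilde F(x_1)$.
\STATE For $t=1,\dots,N$, compute $x_{t+1}=\mathop{\rm argmin}_{x\in X}\ \gamma\la2\tilde F(x_t)-\tilde F(x_{t-1}),x\ra+V(x_t,x)$.
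\STATE Set $\bar x_s=\frac1N\sum_{t=1}^Nx_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence in an arbitrary norm}
\begin{theorem}\label{thm:up}
Let $\epsilon\le R^2/2$. In every norm, Algorithm~\ref{alg} finds an $\epsilon$-solution of an SMVI with
\begin{equation}\label{upVI}
\mathcal O\{\kappa^2\log(R^2/\epsilon)+\kappa\sigma^2/(\mu^2\epsilon)\}
\end{equation}
queries. For SCM, a restarted accelerated method needs
\begin{equation}\label{upSCM}
\mathcal O\{\kappa\log(R^2/\epsilon)+\kappa\sigma^2/(\mu^2\epsilon)\}.
\end{equation}
\end{theorem}
\begin{proof}
Proposition 3.2 and the proof of Theorem 3.3 in \cite{KLL}, with $\theta_t=\lambda_t=1$ and a constant stepsize $\gamma\le1/(4L)$, give
\[
\gamma\textstyle\sum_{t=1}^N\E\la F(x_{t+1}),x_{t+1}-x^*\ra\le\E V(x_1,x^*)+10N\gamma^2\sigma^2 .
\]
Assume that $\E\|\bar x_{s-1}-x^*\|^2\le R_{s-1}^2$. Then $\E V(x_1,x^*)\le\kappa R_s^2$ by \eqref{V}. Hence \eqref{GSM} and Jensen's inequality yield
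\[
\mu\,\E\|\bar x_s-x^*\|^2\le\kappa R_s^2/(\gamma N)+10\gamma\sigma^2\le\mu R_s^2 .
\]
Summing $N$ over the epochs proves \eqref{upVI}.

For SCM we use the accelerated stochastic approximation method \cite[Part I]{GL}. For any $\beta\ge2L$, its output after $N$ steps has expected optimality gap at most $4\beta V(x_1,x^*)/N^2+4\sigma^2N/\beta$. In epoch $s$ take
\[
N=\lceil\max\{6\kappa,\ 256\kappa\sigma^2/(\mu^2R_s^2)\}\rceil,\qquad\beta=\max\{2L,\ 16\sigma^2N/(\mu R_s^2)\}.
\]
The expected gap is then at most $\mu R_s^2/2$. So $\E\|\bar x_s-x^*\|^2\le R_s^2$, and \eqref{upSCM} follows.
\end{proof}

\subsection{Convergence in Schatten norms}
\begin{proposition}\label{prop:up}
Let $\sigma=0$, $\epsilon\le R^2/2$ and $2<p<\infty$. In the norm $S_p$, an $\epsilon$-solution can be found with $C_p\kappa^{\min\{p/2,2\}}\log(R^2/\epsilon)$ queries for SMVI and $C_p\kappa^{p/(p+2)}\log(R^2/\epsilon)$ queries for SCM, where $C_p$ depends only on $p$.
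\end{proposition}
\begin{proof}
Let $V$ be the Bregman distance of $\|x-x_1\|^p$. Then $V(x_1,x^*)\le R^p$, and $V(x,x')\ge2^{1-p}\|x-x'\|^p$ by the Clarkson--McCarthy inequality \cite{McC}. A mirror-prox step \cite{Nem} from $x_t$ to $x_{t+1}$, with intermediate point $w_t$, therefore satisfies
\[
\gamma\la F(w_t),w_t-x^*\ra\le V(x_t,x^*)-V(x_{t+1},x^*)+\gamma Lab-2^{1-p}(a^p+b^p),
\]
where $a=\|w_t-x_t\|$ and $b=\|x_{t+1}-w_t\|$. The last two terms sum to at most $C_p(\gamma L)^{p/(p-2)}$. With $\gamma L=(R^p/N)^{1-2/p}$, the average $\bar w$ of $w_1,\dots,w_N$ satisfies $\mu\|\bar w-x^*\|^2\le C_pLR^2N^{-2/p}$. For SCM, the accelerated method with this $V$ has optimality gap at most $C_pLR^2N^{-1-2/p}$ \cite{NN,AGJ}. Restart each method whenever the bound on the distance is halved. For SMVI with $p>4$, use Theorem~\ref{thm:up} instead.
\end{proof}

\section{Lower bounds for deterministic problems}\label{sec:det}
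From now on $\kappa$ exceeds a sufficiently large absolute constant and $0<\epsilon\le R^2/1200$.

\subsection{From chains to hard instances}
Fix $p\in[2,\infty]$, an even $m$, and $k\ge1$. Put $T=mk$ and number the entries of $y\in\R^{m\times k}$ row by row as $y_1,\dots,y_T$.

\begin{definition}\label{def}
A map $G(y)=Ky+P(y)$ on $\R^{m\times k}$ is a \emph{chain} with constants $0<\mu_0\le1\le K$, $L_0$ and $Q\ge8$ if the following hold.
\begin{itemize}
\item[\rm(C1)] $G$ is $\mu_0$-strongly monotone and $L_0$-Lipschitz for $\|\cdot\|_{p,2}$. All entries of its zero $y^*$ lie in $[\frac12,2]$.
\item[\rm(C2)] For some $\eta\in(0,\frac14]$ and every $t\le T$: if $|y_j|\le\eta$ for all $j\ge t$, then $P(y)=\Pi_tP(\Pi_ty)$.
\item[\rm(C3)] $|P|\le Q$ everywhere. Both $K$ and the Euclidean Lipschitz constant of $P$ on the ball $|y-y^*|\le1/Q$ are at most $L_0m^{2/p-1}$.
\end{itemize}
It is a \emph{gradient chain} if, in addition, $P=\nabla\pi$ with $|\pi|\le Q$.
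\end{definition}

Condition (C2) allows each query to uncover only one new entry. Condition (C3) lets us place $S$ copies of the chain one after another, at decreasing scales, without multiplying the Lipschitz constant by $S$.

Write $\by=(y^1,\dots,y^S)$ with $y^s\in\R^{m\times k}$, and number its $ST$ entries consecutively. Given orthonormal vectors $u_1,\dots,u_{ST}\in\R^d$, define a linear map $U:\R^{ST}\to\R^{m\times d}$ as follows. If entry $j$ belongs to row $i$ of its copy, then $U$ sends the $j$th unit vector to the matrix whose $i$th row is $u_j$ and whose other rows vanish. Thus $U$ is a Euclidean isometry and $U\by$ has orthogonal rows. By \eqref{norms} and the triangle inequality in $\ell_{p/2}$,
\begin{equation}\label{embed}
\|U\by\|_{S_p}^2\le\textstyle\sum_s\|y^s\|_{p,2}^2,\qquad\|(U^\top x)^s\|_{p,2}\le\|x\|_{S_p}.
\end{equation}

\begin{lemma}\label{lem:stack}
Let $G$ be a chain and $S\ge1$. Put $\rho_s=\zeta^{s-1}$, where $\zeta=c\mu_0/(mQ^2)$ with $c$ small enough. There is a map $\bP$ on $\R^{ST}$ that satisfies {\rm(C2)} with tolerance $\eta\rho_S$ and has the following property. For every $U$, the operator
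\[
F_U(x)=Kx+U\bP(U^\top x)
\]
is $(\mu_0/4)$-strongly monotone and $5L_0$-Lipschitz for $S_p$, and vanishes at $x^*=U\by^*$, where $\by^*=(\rho_1y^*,\dots,\rho_Sy^*)$. If $G$ is a gradient chain, then $F_U$ is a gradient.
\end{lemma}
\begin{proof}
Let $\tau:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define the gates
\[
\tau_1=1,\qquad\tau_s(\by)=\tau\big(Q\,|\Pi_{(s-1)T}(\by-\by^*)|/\rho_{s-1}\big),\quad s\ge2 .
\]
For a general chain, let the $s$th component of $\bP$ be $\tau_s\rho_sP(y^s/\rho_s)$. For a gradient chain, let $\bP=\nabla\sum_s\tau_s\rho_s^2\pi(y^s/\rho_s)$. All gates equal $1$ near $\by^*$, so $F_U(x^*)=0$.

Suppose that the entries of $\by$ from position $t$ on are at most $\eta\rho_S$ in absolute value, and that $t$ belongs to copy $s$. Entry $t$ differs from that of $\by^*$ by at least $\rho_s/4$. Hence $\tau_{s+1},\dots,\tau_S$ vanish near both $\by$ and $\Pi_t\by$. The remaining terms depend on $y^s$ only through $P$ and $\pi$. By (C2), neither depends on the entries after $t$ in this region, and $P$ vanishes in those entries. This proves (C2) for $\bP$.

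Now fix $\by$, and let $\bar s$ be the last index with $\by\in\operatorname{supp}\tau_{\bar s}$. For $s<\bar s$ we have $\tau_s=1$ near $\by$ and $|y^s/\rho_s-y^*|\le1/Q$. So only $\tau_{\bar s}$ can have nonzero derivatives, and
\[
D\bP=\operatorname{diag}\big(\tau_sDP(y^s/\rho_s)\big)_{s\le S}+\mathcal E ,
\]
where $\mathcal E$ has Euclidean operator norm at most $C(Q^2\zeta+Q^3\zeta^2)\le\mu_0/(2m)$.

Write a direction as $x=Ue+x_\perp$ with $e=U^\top x$. Each block $KI+\tau_sDP$ is a convex combination of $KI$ and $DG$, and $|e^s|^2\le m\|e^s\|^2_{p,2}$. Together with \eqref{embed}, this gives
\[
\la DF_U\,x,x\ra\ge K|x_\perp|^2+\tfrac{\mu_0}2\textstyle\sum_s\|e^s\|^2_{p,2}\ge\tfrac{\mu_0}4\|x\|^2_{S_p}.
\]
For the Lipschitz constant, the block $\tau_{\bar s}DP$ contributes at most $L_0+Km^{1-2/p}\le2L_0$ by \eqref{embed}. By (C3), the rest of $DF_U$ has Euclidean operator norm at most $3L_0m^{2/p-1}$. It contributes at most $3L_0$ by \eqref{norms}.
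\end{proof}

\begin{proposition}\label{prop:reduce}
Suppose that there is a chain with $20L_0/\mu_0\le\kappa$. Let $X$ be the ball of radius $R$ around $x_1=0$ in $(\R^{m\times d},S_p)$, with $d$ sufficiently large. Then every method needs at least
\[
c\,T\log(R^2/\epsilon)/\log(mQ/\mu_0)
\]
exact queries to find an $\epsilon$-solution of every SMVI on $X$. For a gradient chain, the same holds for SCM.
\end{proposition}
\begin{proof}
Let $S\ge1$ be the largest integer with $\rho_S^2R^2\ge1200\epsilon$. Then $R^2/\epsilon<1200\zeta^{-2S}$, so $S\ge c\log(R^2/\epsilon)/\log(1/\zeta)$. It suffices to show that $N=(S-\frac12)T$ queries are not enough.

By rescaling the argument and the values of the operator, we may assume $\mu=\mu_0/4$ and $R=4\|\one\|_{p,2}$. Then $F_U$ is an admissible operator, and $\|x^*\|_{S_p}<R$ by \eqref{embed}. Draw the orthonormal system $(u_j)$ uniformly at random.

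Consider a simulated run in which the $t$th query $x$ is answered by $Kx+U\Pi_t\bP(\Pi_tU^\top x)$. This answer involves only $u_1,\dots,u_t$. Regard the output as query $N+1$. Conditionally on $u_1,\dots,u_{t-1}$ and on the randomness of the method, the $t$th query $x$ is fixed, and each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-ST$. Therefore
\[
\E\,(U^\top x)_j^2\le R^2/(d-ST).
\]
For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $\frac34$, all these entries are at most $\eta\rho_S$ in absolute value for all $t\le N+1$. On this event, (C2) and induction on $t$ show that the simulated run is the true run on $F_U$.

On the same event, let $\bar x$ be the output. In the last $m/2$ rows of copy $S$, every entry of $U^\top\bar x$ differs from that of $\by^*$ by at least $\rho_S/4$. By \eqref{embed}, $\|\bar x-x^*\|_{S_p}\ge\rho_SR/24$. Thus the mean squared error, averaged over $U$, is at least $\rho_S^2R^2/1152>\epsilon$. The same then holds for some fixed $U$.
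\end{proof}

The ball serves only to keep the queries bounded, and any larger ball would do.

\subsection{Lower bounds for SMVIs}
We first construct a strongly monotone operator on the simplex for which the last occupied coordinate is always more expensive than all earlier ones. Its inverse will drive the chain. Let $T\ge8$, $\Delta=\{v\in\R^T_+:\sum_jv_j\le1\}$, $q=1+1/\ln T$ and $\beta=2/q-1\in(0,1)$. Define
\[
M_j=T^{-q}+\sum_{i\ge j}v_i^q,\qquad B_j(v)=v_j^{q-1}M_j^\beta+\sum_{i<j}v_i-\sum_{i>j}v_i+\frac{2j}T .
\]

\begin{lemma}\label{lem:B}
The following hold on $\Delta$.
\begin{itemize}
\item[\rm(a)] $-1\le B_j(v)\le5$ for all $j$.
\item[\rm(b)] If $j$ is the last index with $v_j>0$, then $B_j(v)\ge B_t(v)+1/T$ for all $t<j$.
\item[\rm(c)] $\la B(v)-B(v'),v-v'\ra\ge c\|v-v'\|_1^2/\ln^2T$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $0\le v_t^{q-1}M_t^\beta\le M_t^{1/q}\le1/T+\sum_{i\ge t}v_i$, which gives (a). In the situation of (b), the sum of the last three terms of $B$ increases from index $t$ to index $j$ by at least $\sum_{i\ge t}v_i+2/T$. This gives (b).

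By continuity, it suffices to prove (c) in the interior of $\Delta$. The linear part of $B$ is skew-symmetric. With $Y_j=\sum_{i\ge j}v_i^{q-1}e_i$, we obtain
\[
\la DB(v)e,e\ra=(q-1)\sum_jv_j^{q-2}M_j^\beta e_j^2+\beta q\sum_jM_j^{\beta-1}(Y_j-Y_{j+1})Y_j .
\]
The second sum is at least $\frac12\sum_jM_j^{\beta-1}(Y_j^2-Y_{j+1}^2)$. This is nonnegative by summation by parts, because $M_j^{\beta-1}$ is nondecreasing in $j$ and $Y_{T+1}=0$.

By the Cauchy--Schwarz inequality, the first sum is at least $\|e\|_1^2/\sum_j(v_j^q/M_j)^\beta$. Moreover,
\[
\sum_j\frac{v_j^q}{M_j}=\sum_j\Big(1-\frac{M_{j+1}}{M_j}\Big)\le\ln\frac{M_1}{M_{T+1}}\le3\ln T .
\]
Since $1-\beta\le2/\ln T$, H\"older's inequality gives $\sum_j(v_j^q/M_j)^\beta\le T^{1-\beta}(3\ln T)^\beta\le C\ln T$. Now use $q-1=1/\ln T$.
\end{proof}

\begin{theorem}\label{thm:VI}
Let $2\le p\le\infty$. For suitable $m$ and $d$, every method needs at least
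\[
c\,\kappa^{\min\{p/2,2\}}\log(R^2/\epsilon)/\log^9\kappa
\]
exact queries to find an $\epsilon$-solution of every SMVI on the ball of radius $R$ in $(\R^{m\times d},S_p)$.
\end{theorem}
\begin{proof}
Let $m\ge8$ be a power of two, $k=\lceil m^{1-4/p}\rceil$, $T=mk$ and $\eta=1/(100T)$.

\emph{The backward coupling.} Let $\phi(a)=\min\{(a-\eta)_+,1\}$ act entrywise. Let $Z$ replace row $i$ by row $i+1$, and the last row by zero. Define
\[
\mathcal R(y)=\sum_{\ell\in\mathcal D}\ell^{2/p-1}\big(y-Z^\ell\phi(y)\big),\qquad K=\sum_{\ell\in\mathcal D}\ell^{2/p-1}\in[1,\Lambda].
\]
Given $y$ and $y'$, let $\delta\in\R^m$ list the lengths of the rows of $y-y'$. Since $\phi$ and $Z$ are nonexpansive,
\[
\la\mathcal R(y)-\mathcal R(y'),y-y'\ra\ge\sum_{\ell\in\mathcal D}\ell^{2/p-1}\la\delta-Z^\ell\delta,\delta\ra\ge\tfrac12\sum_{\ell\in\mathcal D}\ell^{2/p-1}|\delta-Z^\ell\delta|^2 .
\]
The averages $W_\ell=\ell^{-1}\sum_{0\le i<\ell}Z^i$ satisfy
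\[
W_1=I,\qquad W_\ell-W_{2\ell}=\tfrac12W_\ell(I-Z^\ell),\qquad W_m=W_m(I-Z^m).
\]
Also $\|W_\ell e\|_p\le\ell^{1/p-1/2}|e|$, by interpolation between $p=2$ and $p=\infty$. Hence $\|\delta\|_p\le\sum_{\ell\in\mathcal D}\ell^{1/p-1/2}|\delta-Z^\ell\delta|$. By the Cauchy--Schwarz inequality, $\mathcal R$ is strongly monotone for $\|\cdot\|_{p,2}$ with modulus $\mu_0=1/(2\Lambda)$. Its Lipschitz constant is at most $2\Lambda m^{1-2/p}$.

\emph{The forward force.} For a finite convex function $\chi$, let $v(z)\in\Delta$ be the unique solution of
\[
z\in B(v)+N_\Delta(v)+\partial\chi(v),
\]
where $N_\Delta$ is the normal cone. Lemma~\ref{lem:B}(c) gives
\begin{equation}\label{coco}
\la v(z)-v(z'),z-z'\ra\ge c\|v(z)-v(z')\|_1^2/\ln^2T .
\end{equation}
So $v$ is monotone, and $C\ln^2T$-Lipschitz from $\ell_\infty$ to $\ell_1$. Set
\[
G(y)=\mathcal R(y)-\lambda\,v\big(24(\one-y)\big),\qquad\lambda=8k\Lambda m^{2/p}.
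\]
Then $G$ is $\mu_0$-strongly monotone and $L_0$-Lipschitz, with $L_0=C(m^{1-2/p}+km^{2/p})\ln^3T$.

\emph{The zero.} First take $\chi=0$. Let $y^*$ be the zero of $G$, and put $z^*=24(\one-y^*)$ and $v^*=v(z^*)$. The equation
\[
Ky^*=\textstyle\sum_{\ell\in\mathcal D}\ell^{2/p-1}Z^\ell\phi(y^*)+\lambda v^*
\]
shows that $y^*\ge0$, and that $y_j^*\le1$ when $v_j^*=0$. When $v_j^*>0$ we have $z_j^*\ge B_j(v^*)\ge-1$, so $y_j^*\le2$.

Suppose that some entry of $y^*$ is below $\frac12$, so that $\max_jz^*_j>12$. By Lemma~\ref{lem:B}(a), $\sum_jv_j^*=1$, and $z_j^*>6$ on the support of $v^*$. Hence $\la v^*,\one-y^*\ra>\frac14$. Using the monotonicity of $\mathcal R$ and $\mathcal R(\one)\ge0$, we get
\[
\tfrac\lambda4<\la\mathcal R(y^*),\one-y^*\ra\le\la\mathcal R(\one),\one-y^*\ra\le\la\mathcal R(\one),\one\ra\le\sum_{\ell\in\mathcal D}\ell^{2/p-1}(k\ell+T\eta)\le\tfrac\lambda4 ,
\]
a contradiction.

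Now take $\chi(v)=|v-v^*|/(4T)$ instead. Then $v(z)=v^*$ whenever $|z-z^*|\le1/(4T)$. So $y^*$ is still the zero of $G$, and the forward force is constant near it. This proves (C1) and (C3) with $Q\le T^C$.

\emph{Condition {\rm(C2)}.} Let $|y_j|\le\eta$ for all $j\ge t$. The arrays $Z^\ell\phi(y)$ do not depend on these entries and vanish in these positions.

Let $z=24(\one-y)$, and suppose that the last index $j$ in the support of $v=v(z)$ exceeds $t$. Moving mass from $j$ to $t$ is feasible, so
\[
z_j-z_t\ge B_j(v)-B_t(v)-1/(2T)\ge1/(2T)
\]
by Lemma~\ref{lem:B}(b). This contradicts $|z_j-z_t|\le48\eta$. Thus $v(z)$ is supported on the first $t$ entries. The same holds for $v(z')$ with $z'=24(\one-\Pi_ty)$. Since $z$ and $z'$ agree on these entries, \eqref{coco} gives $v(z)=v(z')$.

\emph{Conclusion.} We have a chain with $L_0/\mu_0\le CT^{\max\{2/p,1/2\}}\ln^4T$. Take the largest $m$ for which this bound is at most $\kappa/20$. Then $T\ge c\kappa^{\min\{p/2,2\}}/\log^8\kappa$, and Proposition~\ref{prop:reduce} applies.
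\end{proof}

In view of Theorem~\ref{thm:VI}, the exponent $2$ in \eqref{upVI} cannot be improved, already for the norm $S_4$.

\subsection{Lower bounds for SCM}
A gradient field cannot couple two coordinates in one direction only. The next lemma provides a substitute for the coupling $(y_0-y_\ell)^2$. Up to terms that are easy to supply separately, it has the same curvature. Yet it exerts no force beyond the first coordinate of a negligible tail. The price is a Lipschitz constant proportional to the length $\ell$ of the interval.

\begin{lemma}\label{lem:edge}
Let $m$ be a power of two, $\ell\in\mathcal D$, $0<\theta\le\frac12$ and $\eta=\theta^2/(9m)$. There is a nonnegative, convex, continuously differentiable function $\psi(y_0,\dots,y_\ell)$ with the following properties.
\begin{itemize}
\item[\rm(a)] $\nabla\psi$ is $C\ell\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\|\nabla\psi\|_1^2\le C\psi$.
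\item[\rm(b)] $\frac18(y_0-y_\ell)^2-\theta^4\le\psi(y)\le C(\|y-\one\|_\infty^2+\theta^2)$.
\item[\rm(c)] For almost every $y$ and every direction $e$,
\[
(e_0-e_\ell)^2\le C\Big(\nabla^2\psi(y)[e,e]+\theta^2e_\ell^2+\sum_{j\in\{0,\ell\}:\ y_j<20\theta}e_j^2\Big).
\]
\item[\rm(d)] On the set where $|y_j|\le\eta$ for all $j\ge t$, the function $\psi$ does not depend on $y_{t+1},\dots,y_\ell$. If $t=0$, it vanishes on this set.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{A homogeneous smooth maximum.} Let $\delta=1/(4\ell)$ and $r=\Lambda+2$. For $z\in\R^{\ell+1}$ put
\[
\nu(z)=\|(z-(1-\delta)\one)_+\|_r,\qquad\Gamma(z)=\inf\{a>0:\nu(z/a)\le\delta\}.
\]
The function $\Gamma$ is the gauge of a convex set. It is convex and nondecreasing, and
\[
\max_j(z_j)_+\le\Gamma(z)\le\tfrac43\max_j(z_j)_+ .
\]
For a fixed $t$, the coordinates $j\ne t$ with $z_j\le(1-\delta)(z_t)_+$ can all be deleted without changing $\Gamma(z)$.

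Where $\Gamma>0$, put $\hat z=z/\Gamma(z)$ and differentiate the identity $\nu(\hat z)=\delta$ twice in a direction $e$. This gives
\[
\Gamma'=\frac{\la\nabla\nu(\hat z),e\ra}{\la\nabla\nu(\hat z),\hat z\ra},\qquad
\Gamma''=\frac{\nabla^2\nu(\hat z)[e-\Gamma'\hat z,\,e-\Gamma'\hat z]}{\Gamma\,\la\nabla\nu(\hat z),\hat z\ra}.
\]
Only coordinates with $1-\delta<\hat z_j\le1$ enter these formulas, so $\la\nabla\nu,\hat z\ra\ge\frac34\|\nabla\nu\|_1\ge\frac34$. On these coordinates, $\nabla^2\nu[b,b]\le(r-1)\|b\|_r^2/\delta\le4r\|b\|_\infty^2/\delta$. Hence
\begin{equation}\label{gauge}
|\Gamma'|\le\tfrac43\|e\|_\infty,\qquad0\le\Gamma\,\Gamma''\le C\ell\Lambda\|e\|_\infty^2 .
\end{equation}

\emph{Definition of $\psi$.} Let $h(a,b)$ be the Euclidean distance from $(a,b)$ to the convex set
\[
\mathcal K=\{(a,b)\in\R^2:\ a+\theta^2\ge(1+\theta)(b-\theta^2)_+\}.
\]
The function $h$ is convex, and nonincreasing in $a$. For $b\le\theta^2$ it equals $(-a-\theta^2)_+$, which does not depend on $b$. Put
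\[
z_0=h(y_0,y_\ell),\qquad z_j=\big(1-\tfrac j{2\ell}\big)(y_0-y_j)-\theta^2\quad(1\le j\le\ell),
\]
and define
\[
A=\Gamma(z),\qquad\bar a=y_0-4A,\qquad\psi(y)=A^2+h(\bar a,y_\ell)^2 .
\]
As functions of $y$, $A$ is convex and nonnegative and $\bar a$ is concave. Therefore $\psi$ is convex. Since $A\ge z_0$, we have $h(\bar a,y_\ell)\le5A$, and so $A^2\le\psi\le26A^2$.

\emph{Proof of {\rm(a)}.} Primes now denote derivatives with respect to $y$ in a direction $e$. Let $A>0$. The coordinate $z_0$ affects $\Gamma$ only where $z_0\ge\frac34A$, and the Hessian of the distance function $h$ has norm at most $1/h$. So \eqref{gauge} gives $|A'|\le C\|e\|_\infty$ and $0\le AA''\le C\ell\Lambda\|e\|^2_\infty$. With $\bar e=(e_0-4A',e_\ell)$, the chain rule yields
\begin{equation}\label{psi2}
\psi''=2(A')^2+\nabla^2(h^2)[\bar e,\bar e]+\big(2A-4\,\partial_1(h^2)\big)A'' ,
\end{equation}
where the derivatives of $h^2$ are taken at $(\bar a,y_\ell)$. The function $h^2$ is continuously differentiable and piecewise quadratic. On a seam between pieces, its Hessian in \eqref{psi2} stands for a convex combination of the adjacent Hessians.

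Since $0\le-\partial_1(h^2)\le10A$, we obtain $\psi''\le C\ell\Lambda\|e\|_\infty^2$ and $\|\nabla\psi\|_1\le CA$. Where $A=0$, the gradient of $\psi$ is zero. As $A$ is $C$-Lipschitz, (a) follows.

\emph{Proof of {\rm(b)}.} The set $\mathcal K$ lies in the half-plane $b-a\le2\theta^2$. Hence $A\ge\max\{z_0,z_\ell\}\ge\frac12|y_0-y_\ell|-\theta^2$. Also $h(1,1)\le\theta$, so $A\le C(\|y-\one\|_\infty+\theta)$.

\emph{Proof of {\rm(c)}.} From $A\ge(z_\ell)_+$ we get
\[
\bar a\le y_0-2(y_0-y_\ell)_++4\theta^2\le\min\{y_\ell,\ 2y_\ell-y_0\}+4\theta^2 .
\]
Suppose first that $(\bar a,y_\ell)\in\mathcal K$. Then $y_\ell+5\theta^2\ge(1+\theta)(y_\ell-\theta^2)$, so $y_\ell\le7\theta$. Also $\bar a\ge-\theta^2$, so $y_0\le2y_\ell+5\theta^2<20\theta$. Both $e_0^2$ and $e_\ell^2$ then appear on the right-hand side of (c), and the inequality holds.

Otherwise $A>0$. According to whether the nearest point of $\mathcal K$ lies on the slanted edge, at the vertex, or on the edge $a=-\theta^2$, the middle term of \eqref{psi2} equals
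\[
\frac{2\big((1+\theta)e_\ell-e_0+4A'\big)^2}{1+(1+\theta)^2},\qquad2(e_0-4A')^2+2e_\ell^2,\qquad\text{or}\qquad2(e_0-4A')^2 .
\]
In the last case $y_\ell\le\theta^2$, so $e_\ell^2$ appears on the right-hand side of (c). In each case, adding $2(A')^2$ gives (c), because the last term of \eqref{psi2} is nonnegative.

\emph{Proof of {\rm(d)}.} If $t=0$, then $z\le0$, so $A=0$ and $\psi=0$. Let $1\le t<\ell$. Since $y_\ell\le\theta^2$, neither occurrence of $h$ depends on its second argument. If $j>t$ and $z_j>0$, then $y_0>\theta^2-\eta\ge8\ell\eta$, and
\[
z_t-z_j\ge y_0/(2\ell)-2\eta\ge\delta y_0\ge\delta z_t .
\]
Thus $z_j\le(1-\delta)(z_t)_+$ for all $j>t$, and these coordinates can be deleted from $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:SCM}
Let $2\le p\le\infty$. For suitable $m$ and $d$, every method needs at least
\[
c\,\kappa^{p/(p+2)}\log(R^2/\epsilon)/\log^4\kappa
\]
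exact queries to find an $\epsilon$-solution of every SCM problem on the ball of radius $R$ in $(\R^{m\times d},S_p)$. For the spectral norm the exponent is $1$.
\end{theorem}
\begin{proof}
Let $m\ge8$ be a power of two and $k=1$. Take $\theta$ sufficiently small in terms of $m$, and let $\eta=\theta^2/(9m)$. Extend points $y\in\R^m$ by $y_0=1$ and directions $e$ by $e_0=0$. Until the last step, smoothness and strong convexity refer to $\ell_\infty$.

\emph{The building blocks.} Consider the dyadic intervals $I=[i,i+\ell]\subseteq[0,m]$, where $\ell\in\mathcal D$ divides $i$. There are $m/\ell$ of length $\ell$, and each index lies in at most $2\Lambda$ of them. Let $\psi_I$ be the function of Lemma~\ref{lem:edge} applied to $(y_i,\dots,y_{i+\ell})$. With $K=C_0\Lambda$ for a large absolute constant $C_0$, define
\begin{align*}
g(y)&=\sum_I\psi_I(y)+\sum_{j=1}^m(-y_j-20\theta)_+^2, & H(y)&=\sum_I(y_i-y_{i+\ell})^2,\\
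\omega(y)&=\tfrac K2\sum_{j=1}^m(|y_j|-20\theta)_+^2, & \omega_0(y)&=\tfrac K2|y|^2-\omega(y).
\end{align*}
All four functions are convex and nonnegative. Their gradients are $Cm\Lambda^2$-Lipschitz: for $g$, Lemma~\ref{lem:edge}(a) gives the bound $\sum_{\ell\in\mathcal D}(m/\ell)\,C\ell\Lambda$.

Each index $j$ is joined to $0$ by at most $\Lambda$ consecutive dyadic intervals. Hence $\|y-\one\|_\infty^2\le\Lambda H(y)$, and $H$ is $(2/\Lambda)$-strongly convex. Next, $\omega_0$ and the second sum in $g$ together have curvature at least $1$ in every coordinate with $y_j<20\theta$. Summing Lemma~\ref{lem:edge}(c) along the same paths gives
\[
\|e\|_\infty^2\le C\Lambda\,\nabla^2(\omega_0+g)[e,e]+C\Lambda^2\theta^2\|e\|_\infty^2 .
\]
We conclude that
\begin{equation}\label{three}
\omega_0+g,\quad\omega_0+H/16\quad\text{and}\quad\omega_0+\omega\quad\text{are all $(c/\Lambda)$-strongly convex.}
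\end{equation}
The hard function is essentially $\omega_0+g$. To obtain (C3), we replace $g$ by $H/16$ near $\one$ and by $\omega$ far away.

\emph{Gluing.} Fix a smooth convex function $\chi$ with $\chi(a)=|a|$ for $|a|\ge1$. For $w>0$ put
\[
a\vee_wb=\tfrac12\big(a+b+w\chi((a-b)/w)\big).
\]
This lies between $\max\{a,b\}$ and $\max\{a,b\}+w$, and equals $\max\{a,b\}$ if $|a-b|\ge w$. The Hessian of $f_1\vee_wf_2$ is a convex combination of those of $f_1$ and $f_2$, plus a nonnegative term of at most $C\la\nabla f_1-\nabla f_2,e\ra^2/w$. This extra term is present only where $|f_1-f_2|<w$. With $w=1/(512\Lambda)$ and $W=Km$, define
\[
g_1=g\vee_w(H/16+2w),\qquad g_2=g_1\vee_W(\omega-2W),\qquad\pi=g_2-\omega ,
\]
and let $f=\frac K2|y|^2+\pi=\omega_0+g_2$. By \eqref{three}, $f$ is $(c/\Lambda)$-strongly convex.

For small $\theta$, Lemma~\ref{lem:edge}(b) gives $H/8-w\le g\le C\Lambda|y-\one|^2+w/2$. Consequently:
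\begin{itemize}
\item[(i)] $g_1=g$ where $H\ge64w$. This includes every point with $|y_j|\le\frac12$ for some $j$.
\item[(ii)] $g_1=H/16+2w$ where $|y-\one|\le c/\Lambda$.
\item[(iii)] $g_1\le\omega/2+W/4$ if $C_0$ is large. So $g_2=\omega-2W$ where $\omega\ge7W$. Also $g_2=g_1$ where $\omega\le W$, which includes the ball in (ii).
\end{itemize}
By (i), the extra Hessian term of $g_1$ is present only where $g,H\le Cw$. By (iii), that of $g_2$ is present only where $g_1,\omega\le CW$. A nonnegative function $u$ with an $L'$-Lipschitz gradient satisfies $\|\nabla u\|_1^2\le2L'u$. So both extra terms are at most $Cm\Lambda^2\|e\|_\infty^2$, and $\nabla f$ is Lipschitz with constant $L_0=Cm\Lambda^2$.

\emph{The chain conditions for $G=\nabla f$.} By (ii) and (iii), $\nabla f(\one)=20K\theta\one$. So the minimizer $y^*$ tends to $\one$ as $\theta\to0$, which gives (C1).

On the set where $|y_j|\le\eta$ for all $j\ge t$, we have $g_1=g$ by (i). Neither $g$ nor $\omega$ depends on $y_{t+1},\dots,y_m$ there, by Lemma~\ref{lem:edge}(d). Hence $\pi(y)=\pi(\Pi_ty)$ on this set, and differentiation gives (C2).

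By (iii), $\pi$ is constant where $\omega\ge7W$, so $|\pi|$ and $|\nabla\pi|$ are at most $m^C$. On the ball in (ii), $\nabla\pi=\nabla H/16-\nabla\omega$ has Euclidean Lipschitz constant $C\Lambda$. This gives (C3) with $Q\le m^C$.

\emph{Conclusion.} Since $\|e\|_\infty\le\|e\|_p\le m^{1/p}\|e\|_\infty$, the map $G$ is a gradient chain for every $p$, with the same $L_0$ and with $\mu_0=cm^{-2/p}/\Lambda$. Thus $L_0/\mu_0\le Cm^{1+2/p}\Lambda^3$. Take the largest $m$ for which this bound is at most $\kappa/20$. Then $T=m\ge c\kappa^{p/(p+2)}/\log^3\kappa$, and Proposition~\ref{prop:reduce} applies.
\end{proof}

In view of Theorem~\ref{thm:SCM}, no method for SCM in the spectral norm has a dimension-free complexity $\mathcal O\{\kappa^a\log(1/\epsilon)\}$ with $a<1$. The obstruction is present both at constant accuracy and as $\epsilon\to0$.

\subsection{Lower bounds for GSMVIs}
Lemma~\ref{lem:hilbert} fails under \eqref{GSM}. In $\ell_\infty^n$, the condition number of an SMVI on the cube is at least $n$, whereas that of a GSMVI can be of order $\log n$.

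\begin{theorem}\label{thm:G}
Let $n=\lfloor e^{\kappa/120}\rfloor$, $X=[-1,1]^n$ with the $\ell_\infty$ norm, $x_1=0$ and $R=1$. Every method needs at least $n/4-1$ exact queries to find a $\frac13$-solution of every GSMVI on $X$ with condition number $\kappa$.
\end{theorem}
\begin{proof}
Draw $x^*$ uniformly from $\{-1,1\}^n$. For $x\in X$ put
\[
a_j=1-x_j^*x_j=|x_j-x_j^*|,\qquad z_j=\min\big\{a_j,\ (1-\max_{i<j}a_i)_+\big\},
\]
where the empty maximum is zero. Let $r=\ln n$, let $v\ge0$ be the gradient of $\frac12\|\cdot\|_r^2$ at $z$, and set $F_j(x)=-x_j^*v_j$. Then $F(x^*)=0$.

The map $x\mapsto z$ is nonexpansive in $\ell_\infty$, and $z\mapsto v$ is $(r-1)$-Lipschitz from $\ell_r$ to its dual. So \eqref{Lip} holds with $L=rn^{2/r}=e^2\ln n$.

Let $j$ be the first index with $a_j\ge\|a\|_\infty/4$. Since $\|a\|_\infty\le2$, all earlier $a_i$ are below $\frac12$, and so $z_j\ge\|a\|_\infty/4$. Therefore
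\[
\la F(x),x-x^*\ra=\la v,a\ra\ge\la v,z\ra=\|z\|_r^2\ge\tfrac1{16}\|x-x^*\|_\infty^2 .
\]
The condition number is at most $16e^2\ln n\le\kappa$.

Let $t$ be the first index with $x_t^*x_t\le0$, or $t=n$ if there is none. Then $z_j=0$ for $j>t$, so $F(x)$ is determined by $x$ and $x_1^*,\dots,x_t^*$. Reveal these signs to the method. The unrevealed signs remain independent and uniform, so each query reveals at most $2$ new signs in expectation.

Regard the output as query $N+1$. If its error is below $1$, then it reveals all signs. By Markov's inequality, this has probability at most $2(N+1)/n$. For $N+1\le n/4$, the mean squared error is thus at least $\frac12$.
\end{proof}

In view of Theorem~\ref{thm:G}, the Bregman form of generalized strong monotonicity assumed in \cite{KLL} cannot be replaced by \eqref{GSM}, even at a polynomial cost in $\kappa$.

\section{Lower bounds for stochastic problems}\label{sec:stoch}
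We now use the noise to delay the discovery of each coordinate, as in \cite{ACDFSW}. Since SCM is a special case of SMVI, one construction covers both classes.

\begin{theorem}\label{thm:noise}
For suitable $m$ and $d$, there is a ball $X$ around $x_1=0$ in $(\R^{m\times d},S_\infty)$, of radius at most $R$, on which every method needs at least $c\,\kappa\sigma^2/(\mu^2\epsilon\log^7\kappa)$ queries to find an $\epsilon$-solution of every stochastic SCM problem.
\end{theorem}
\begin{proof}
Use the gradient chain of Theorem~\ref{thm:SCM} with $p=\infty$ and $m\ge c\kappa/\log^3\kappa$. Take $S=1$ in Lemma~\ref{lem:stack}, and let $X$ be the ball of radius $4$. For $x\in X$ put $y=U^\top x\in[-4,4]^m$. Let $t$ be the last index with $|y_t|>\eta$, or $t=0$ if there is none. Define
\[
F^\circ(x)=Kx+U\Pi_tP(\Pi_ty),\qquad\tilde F(x)=F^\circ(x)+\frac\xi\alpha\big(F_U(x)-F^\circ(x)\big),
\]
where $\xi$ is a fresh Bernoulli variable with mean $\alpha$. This estimator is unbiased.

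If $t=m$, then $F^\circ(x)=F_U(x)$. Otherwise, (C2) and \eqref{embed} give
\[
\|F_U(x)-F^\circ(x)\|_*\le\|P(\Pi_{t+1}y)-P(\Pi_ty)\|_1+|P_{t+1}(\Pi_ty)|\le2L_0\eta+|\partial_{t+1}g(\Pi_ty)| .
\]
In the last step we used that $g_1=g$ and $\partial_{t+1}\omega=0$ near $\Pi_ty$. At most $2\Lambda$ intervals contain $t+1$, and $\|\nabla\psi_I\|_1\le C$ on $[-4,4]^m$ by Lemma~\ref{lem:edge}(a) and (b). So the right-hand side is at most $C\Lambda$.

Rescale so that the modulus $\mu_0/4=c/\Lambda$ becomes $\mu$ and the radius becomes $R'=\sqrt{1200\epsilon}\le R$. The last bound becomes $b=C\Lambda^2\mu\sqrt\epsilon$. With $\alpha=\min\{1,b^2/\sigma^2\}$, the variance is at most $(1/\alpha-1)b^2\le\sigma^2$.

Repeat the simulation in the proof of Proposition~\ref{prop:reduce}, but reveal the next vector $u_j$ only when $\xi=1$. Suppose that all entries of $y$ belonging to unrevealed vectors are at most $\eta$ in absolute value. Then $t$ and $F^\circ(x)$ are determined by the revealed vectors, and $F_U(x)$ is determined by these and one more. So for large $d$, with probability at least $\frac34$, all queries and the output have this property and the simulated run is the true run.

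If the number of queries is at most $m/(8\alpha)$, then by Markov's inequality at most $m/2$ vectors are revealed with probability at least $\frac34$. Both events hold with probability at least $\frac12$, and then the error is at least $R'/24$. The mean squared error thus exceeds $\epsilon$. Finally, $m/(8\alpha)\ge m\sigma^2/(8b^2)$, which is the stated bound.
\end{proof}

\begin{corollary}
Up to a factor $C\log^9\kappa$, the bounds \eqref{upVI} and \eqref{upSCM} are the optimal worst-case complexities of stochastic SMVI and SCM over all norms. They remain so if only spectral norms are allowed.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:up} with Theorem~\ref{thm:noise} and with Theorems~\ref{thm:VI} and~\ref{thm:SCM} for $p=\infty$. The larger of two lower bounds is at least half their sum.
\end{proof}

\section{Concluding remarks}\label{sec:end}
In a general norm, the optimal dependence on the condition number is the square of the Euclidean one, both for strongly monotone VIs and for smooth strongly convex minimization. The noise term grows by a factor $\kappa$, and generalized strong monotonicity no longer yields a polynomial bound.

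Several questions remain open. Our bounds differ by powers of $\log\kappa$, which we have not tried to optimize. We have not determined the noise term for each finite $p$, nor an upper bound matching Theorem~\ref{thm:G}. Our lower bounds for SMVI and SCM hold with the same proofs for the block norms $\|\cdot\|_{p,2}$. In $\ell_\infty^m$ itself, the function $f$ in the proof of Theorem~\ref{thm:SCM} rules out acceleration for methods that only move coordinates in which some earlier gradient was nonzero. We do not know whether unrestricted methods can do better in that space, where the random rotations used here are not available.

\end{document}
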